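# Loss Estimation and Bias of GMM-Lasso with Many Endogenous Variables and Instruments of Any Strength

Claude

*Autonomous unpublished manuscript*

We give a closed-form estimator of the instrument-projected loss of GMM-Lasso in a linear model with $K$ endogenous regressors, $L\le n/2$ instruments, and homoskedastic normal errors. The true model need not satisfy any rank, compatibility, or sparsity condition. With a well-conditioned weighting matrix, it suffices that $K/L$ is bounded below one, or that the fitted model has at most $m$ regressors with $m\log(eK/m)/L$ small. Minimizing the estimator over $J$ nonrandom tuning values, where $\log J=o(L)$, matches the best of them with leading constant $1+o(1)$. The remainder is of order $\sqrt{L\log J}$ times a residual variance, and no selection rule improves this order in the worst case. In contrast, GMM-AIC and GMM-BIC can be inconsistent. For two-stage least squares weighting, we also prove a finite-sample formula that separates shrinkage bias from endogeneity bias.

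**Keywords** Degrees of freedom; Endogeneity; GMM; Many instruments; Oracle inequality; Weak identification.

**JEL Classification** C13; C26; C52; C55.

## 1. INTRODUCTION

Economic theory often delivers an equation with many endogenous regressors, only a few of which matter much. A demand equation with many prices is the standard example. Penalizing the generalized method of moments (GMM) criterion exploits this structure. The researcher must then decide how much to shrink, without knowing how well each regressor is instrumented.

Shi (2016) studies the GMM-Lasso of Caner (2009) in this setting. His oracle inequality holds for a deterministic penalty of suitable order, and it tolerates unimportant regressors with weak instruments or none. His simulations leave three matters open. First, the penalty is chosen by a modified AIC or BIC that has no guarantee. Second, shrinkage bias and endogeneity bias sometimes cancel and sometimes accumulate, and their net sign is unexplained for correlated regressors. Third, the bias is large enough that he calls for a correction.

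Gautier et al. (2018) and Belloni et al. (2022) construct pivotal penalties, whose rates depend on the relevance of the instruments. Schur et al. (2026) remove many-instrument bias by sample splitting, with a fixed number of regressors. These results do not compare a chosen penalty with the best one. Caner and Kock (2019) report poor performance of a modified BIC, use cross-validation instead, and leave its theory open.

For exogenous regressors, two theories of loss estimation are available. With a fixed design, the arguments of Mallows (1973) and Stein (1981) apply to the Lasso (Zou et al., 2007; Tibshirani and Taylor, 2012; Bellec and Zhang, 2021). With a centered normal design, generalized cross-validation estimates the out-of-sample error (Bayati et al., 2013; Miolane and Montanari, 2021; Bellec, 2023). Neither covers a structural equation. There the design is an arbitrary unknown matrix plus noise, the noise is correlated with the structural error, and the loss involves the unknown matrix. Bellec (2023) is technically closest to our work. We borrow from it the ideas of differentiating with respect to the design and of normalizing the resulting vector fields.

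A separate literature selects instruments by higher-order expansions (Nagar, 1959; Donald and Newey, 2001). Ma et al. (2026) extend it to Lasso first stages. It treats a fixed number of strongly identified, unpenalized structural coefficients.

In this article we estimate the loss without any identification assumption. Under two-stage least squares (2SLS) weighting, our criterion is

$$
\hat d=(1+\hat t)^2\|Pr\|^2-\hat\sigma^2\{2(1+\hat t)(L-\hat s)-L\}. \tag{1}
$$

Here $P$ projects on the instruments, $r$ is the residual, $\hat\sigma^2$ is a residual variance, and $\hat s$ counts the selected regressors. The trace $\hat t$ measures how weakly those regressors are instrumented.

For homoskedastic normal errors, and under the dimension restrictions of Section 3.2, we bound the error of (1) uniformly over the first stage and the structural parameter. This yields an oracle inequality with leading constant tending to one and a remainder of optimal worst-case order. To our knowledge, no such result was available for penalized GMM with many endogenous regressors. The same argument extends Nagar's bias formula to the Lasso. It also covers k-class corrections that satisfy a curvature condition, and it gives an observable condition under which they remove the endogeneity bias.

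Section 2 defines the estimators and the criterion. Section 3 states the theory, including an extension to some non-normal errors. Section 4 gives the counterexample to AIC and BIC and the lower bound. Proofs are in the Appendix.

## 2. SETTING AND ESTIMATION

Stack $n$ observations as

$$
y=X\beta+\epsilon,\qquad X=M+V,\qquad M=Z\Pi, \tag{2}
$$

where $X$ is $n\times K$ and $Z$ is $n\times L$ of rank $L$. We condition on $Z$. Let $P=Z(Z'Z)^{-1}Z'$, $Q=I-P$, $N=n-L$, and $\alpha=L/N$. Write $Y=(y,X)$ and $\Theta=(M\beta,M)$, with columns indexed by $0,\dots,K$.

**Assumption 1.** (a) The rows of $Y-\Theta$ are i.i.d. $N(0,\Omega)$, with $\Omega$ unknown and positive definite. (b) $L\le n/2$.

Nothing is assumed about $\Pi$ or $\beta$. For $b\in\mathbb R^K$, define

$$
\begin{gathered}
d(b)=\|M(b-\beta)\|^2,\qquad \sigma^2(b)=\operatorname{var}(y_i-x_i'b\mid Z),\\
\gamma(b)=\operatorname{cov}(x_i,\,y_i-x_i'b\mid Z).
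\end{gathered}\tag{3}
$$

The loss $d$ is the squared error in predicting how the instruments shift the outcome. Up to a factor $n$, it is the conditional version of Shi's population noncentrality measure under 2SLS weighting. It remains meaningful when $\beta$ is unidentified.

We consider the objective

$$
\tfrac12(y-Xb)'W(y-Xb)+\sum_{k=1}^K\rho_k|b_k|,\qquad W=W_0-\kappa Q, \tag{4}
$$

where $0\preceq W_0\preceq P$, $0\le\kappa\le\alpha$, and $\rho_k\in[0,\infty]$. An infinite $\rho_k$ excludes regressor $k$. GMM-Lasso with weighting matrix $W_n$ corresponds to $W_0\propto ZW_nZ'$, $\kappa=0$, and a common penalty $\rho$. A positive $\kappa$ gives a k-class correction.

A *candidate* is a triple $(W_0,\kappa,\rho)$ that may depend on $Z$ but not on $Y$. A point $b$ is *stationary* if $g=X'W(y-Xb)$ is a subgradient of the penalty at $b$. When (4) is convex, the stationary points are its minimizers. The researcher fixes $J$ candidates and an integer $1\le m\le K$. A candidate is *retained* if it has a stationary point $\hat\beta$ with at most $m$ nonzero components.

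For a retained candidate, let $S$ be the support of $\hat\beta$, $\hat s=|S|$, and $r=y-X\hat\beta$. Put

$$
H=X_S(X_S'WX_S)^{-1}X_S',\qquad \tau=\operatorname{tr}(QH),\qquad \chi(B)=\operatorname{tr}[B(I-HW)],
$$

with $H=0$ if $S$ is empty, and

$$
\hat t=\frac{\tau}{N+\kappa\tau},\qquad \hat\sigma^2=\frac{N\|Qr\|^2}{(N+\kappa\tau)^2}. \tag{5}
$$

We estimate $d(\hat\beta)$ by

$$
\hat d=\|(P+\hat tW_0)r\|^2-\hat\sigma^2\{2\chi(P+\hat tW_0)-L\}, \tag{6}
$$

and select the retained candidate with the smallest $\hat d$. This requires neither refitting nor sample splitting.

When $W=P$, (6) reduces to (1). With very strong instruments $\hat t\approx0$, and (1) becomes Mallows' $C_p$. With irrelevant instruments $1+\hat t\approx L/(L-\hat s)$, and the first term of (1) becomes the generalized cross-validation statistic.

## 3. THEORETICAL ANALYSIS

### 3.1. Sparsity and Relevance of Instruments

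Only the fitted model needs to be sparse. Fix a confidence parameter $q\ge1$, and let

$$
\lambda=q+\log J,\qquad \ell=m\log(eK/m)+\lambda .
$$

Let $v_i'$ be the $i$th row of $V$. For $\delta\in\mathbb R^K$, define

$$
\|\delta\|_v^2=\operatorname{var}(v_i'\delta),\qquad \|\delta\|_*^2=\|M\delta\|^2+L\|\delta\|_v^2=\mathbb E\|PX\delta\|^2 .
$$

The restricted concentration parameter $\mu^2$ is the minimum of $\|M\delta\|^2/\|\delta\|_v^2$ over $1\le|\delta|_0\le2m$. It may be zero.

Given a nonrandom $\Lambda\ge1$, call a candidate *regular* if it is retained and

$$
\delta'X'WX\delta\ge\Lambda^{-1}\|\delta\|_*^2\quad\text{whenever }|\delta|_0\le2m. \tag{7}
$$

A regular candidate has a unique $m$-sparse stationary point, and (6) is well defined for it. Condition (7) does not require identification, because the first-stage noise supplies curvature by itself.

**Lemma 2.** *Suppose Assumption 1 holds.*

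*(a) There is a universal $C_1\ge1$ such that, if $\ell\le L$, then with probability at least $1-e^{-q}$,*

$$
\delta'X'(P-\kappa Q)X\delta\ge\tfrac12\|M\delta\|^2+(L-\kappa N-C_1\sqrt{L\ell})\|\delta\|_v^2
$$

*for all $\kappa\in[0,\alpha]$ and $|\delta|_0\le2m$.*

*(b) If $K\le(1-c_0)L$ for some $c_0>0$, then with probability at least $1-2e^{-L}$ we have $\|PX\delta\|^2\ge c\|\delta\|_*^2$ for all $\delta$. Here $c>0$ depends only on $c_0$.*

### 3.2. Regularity Conditions

**Assumption 3.** $\Lambda^2\ell\le C_0L$ for a constant $C_0$.

Unless stated otherwise, $C$ and $c$ now denote positive constants that depend only on $C_0$. In particular, they do not depend on $\Pi$, $\beta$, or $\Omega$.

**Remark 4.** In each case below, Assumption 3 holds, and Lemma 2 makes every retained candidate regular with probability at least $1-2e^{-q}$.

1. Suppose $\kappa=0$, $W_0\succeq c_0P$, $K\le(1-c_0)L$, and $\lambda\le L$. We may take $m=K$ and a constant $\Lambda$. This includes the ratio $L=1.1K$ of Shi's simulations.
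2. Suppose $\kappa=0$, $W_0\succeq c_0P$, and $\ell\le L/(4C_1^2)$. We may take $\Lambda=2/c_0$. Here $K$ may exceed both $L$ and $n$.
3. Suppose $W_0=P$, $\ell\le L$, and $\nu:=\mu^2/4+L-\kappa_{\max}N\ge2C_1\sqrt{L\ell}$, where $\kappa_{\max}$ is the largest $\kappa$ considered. We may take $\Lambda=4\vee(2L/\nu)$.

The first two cases place no restriction on the first stage. The third allows $\kappa N$ up to $L-2C_1\sqrt{L\ell}$ even when $\mu=0$.

### 3.3. Main Results

For candidate $j$, write $d_j=d(\hat\beta_j)$, $\sigma_j^2=\sigma^2(\hat\beta_j)$, and $D_j^2=\sigma_j^2+d_j/L$.

**Theorem 5.** *Suppose Assumptions 1 and 3 hold, and fix $\eta>0$. With probability at least $1-Ce^{-q}$, all regular candidates $j,k$ satisfy*

$$
|\hat d_j-d_j|+L|\hat\sigma_j^2-\sigma_j^2|\le CD_j^2\sqrt{L\lambda} \tag{8}
$$

*and*

$$
\begin{aligned}
|(\hat d_j-\hat d_k)-(d_j-d_k)|\le{}&\eta\|\hat\beta_j-\hat\beta_k\|_*^2\\
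&+C(D_j^2+D_k^2)\{\lambda/\eta+\Lambda(\sqrt{m\lambda}+\lambda)\}.
\end{aligned}\tag{9}
$$

Inequality (9) shows that much of the error cancels when nearby candidates are compared. The two bounds give two oracle inequalities for the same rule.

**Corollary 6.** *Suppose Assumptions 1 and 3 hold and $\lambda\le cL$. Fix $\varepsilon\in(0,1]$. The following holds with probability at least $1-Ce^{-q}$. Take any nonempty set of regular candidates. Let $\hat\jmath$ minimize $\hat d_j$ and $j^*$ minimize $d_j$ over this set, and put $\bar\sigma^2=\hat\sigma_{\hat\jmath}^2\vee\hat\sigma_{j^*}^2$. Then*

$$
d_{\hat\jmath}\le\big(1+C\sqrt{\lambda/L}\big)d_{j^*}+C\bar\sigma^2\sqrt{L\lambda}. \tag{10}
$$

*If $\mu>0$, then also, with $\Lambda_\mu=\Lambda\vee(1+L/\mu^2)$,*

$$
d_{\hat\jmath}\le\big(1+\varepsilon+C\sqrt{\lambda/L}\big)d_{j^*}+C\bar\sigma^2\Lambda_\mu\big(\sqrt{m\lambda}+\lambda/\varepsilon\big). \tag{11}
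$$

**Remark 7.** The benchmark is the smallest realized loss. Suppose $q\to\infty$ and $\lambda=o(L)$. Then $d_{\hat\jmath}/d_{j^*}\to_p1$ whenever $d_{j^*}/\bar\sigma^2$ dominates either $\sqrt{L\lambda}$ or $\Lambda_\mu(\sqrt{m\lambda}+\lambda)$. The rule does not use $\mu$. The set of candidates compared may depend on the data, so $\bar\sigma^2$ can be capped by discarding candidates with large $\hat\sigma_j^2$.

The next result describes the direction of the estimation error.

**Theorem 8.** *Suppose Assumptions 1 and 3 hold, and fix $a\in\mathbb R^K$. With probability at least $1-Ce^{-q}$, every regular candidate with $W_0=P$ satisfies*

$$
\Big|a'M'M(\hat\beta-\beta)-(1+\hat t)\,a'\{\chi(W)\gamma(\hat\beta)-g\}\Big|\le C\|a\|_*D\sqrt\lambda, \tag{12}
$$

*where $g=X'Wr$ is the subgradient of the penalty and*

$$
\chi(W)=L-\hat s-\kappa\{N+(1+\kappa)\tau\}.
$$

**Remark 9.** The term $\chi(W)\gamma(\hat\beta)$ is the endogeneity bias, and $-g$ is the shrinkage bias. For $\kappa=0$ and a selected regressor $k$, their sum is

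$$
(L-\hat s)\gamma_k(\hat\beta)-\rho_k\operatorname{sign}(\hat\beta_k).
$$

They offset each other when $\gamma_k(\hat\beta)$ and $\hat\beta_k$ share a sign, as Shi inferred from his first experiment. With correlated regressors, the vector of these terms is multiplied by $(1+\hat t)(M'M)^{-1}$. Dropping regressors raises the multiplier $L-\hat s$.

Suppose $M'M\succeq cnI$, and $D$ and $\|\Omega\|$ are bounded. Taking $a=(M'M)^{-1}e_k$ leaves a remainder $O(\sqrt{\lambda/n})$ for the $k$th coefficient, even if $K$ and $L$ are proportional to $n$.

Finally, $\chi(W)$ is observable. Whenever $|\chi(W)|\le\sqrt{L\lambda}$, the endogeneity term is absorbed in the remainder of (12). If $\tau/N$ is small, $\chi(W)=0$ amounts to $\kappa\approx(L-\hat s)/N$. This is Nagar's correction with $\hat s$ in place of $K$.

Normality can be relaxed when leverages are small. Let $h=\max_iP_{ii}$ and $\zeta=\sqrt{h\{\lambda+\log(nK)\}}$.

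**Theorem 10.** *Replace Assumption 1(a) by $Y-\Theta=\Xi O$, where $O$ is nonsingular and $\Xi_{ik}=\phi_{ik}(G_{ik})$ for independent standard normal $G_{ik}$. Suppose each $\Xi_{ik}$ has mean zero and variance one, and each $\phi_{ik}$ is continuously differentiable with $|\phi_{ik}'|\le C_\phi$. Allow constants to depend on $C_\phi$. Then Lemma 2(a) remains true. If Assumption 3 holds and $\zeta\le1$, then with probability at least $1-Ce^{-q}$, (8) holds for all regular candidates with $\sqrt{L\lambda}$ replaced by $\sqrt{L\lambda}+\zeta\Lambda\hat s_j$.*

Under Shi's conditions $K\le L$ and $L\log L=o(n)$, we have $\zeta\to0$ provided $h=O(L/n)$ and $\lambda=O(\log n)$. For bounded $\Lambda$, the additional term is then a vanishing fraction of the model size.

## 4. EXPERIMENTS

We examine two designs, both analytically.

### 4.1. Experiment 1

Let all $z_{il}$, $u_{ik}$, and $u_{i0}$ be independent standard normal. With $\pi^2=L/n$, set

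$$
x_{i1}=\frac{z_{i1}+u_{i1}}{\sqrt2},\qquad x_{ik}=\pi z_{ik}+\sqrt{1-\pi^2}\,u_{ik}\quad(k\ge2),\qquad \epsilon_i=\frac{u_{i2}+u_{i0}}{\sqrt2}.
$$

Take $\beta=e_1$, $K\to\infty$, $K\log n\log\log n=o(L)$, and $L\log L=o(n)$. The one relevant regressor is strongly instrumented, and the others are not. With $W_n=(Z'Z/n)^{-1}$, this design satisfies the assumptions of Shi's oracle inequality.

His modified criteria minimize $\|Pr\|^2+a_n\hat s$ over the path $\rho\ge0$. Here $a_n=2\log\log n$ for AIC and $a_n=\log n\log\log n$ for BIC.

**Proposition 11.** *In this design, both criteria give $\|\hat\beta-\beta\|\ge1/8$ and $d(\hat\beta)\ge L/65$ with probability tending to one. Minimizing (1) over $\rho\in\{0,1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$ gives $d(\hat\beta)=o_p(L)$ and $\|\hat\beta-\beta\|\to_p0$.*

This does not contradict Shi's theorem, which concerns a deterministic penalty. The criteria fail because one irrelevant endogenous regressor can lower $\|Pr\|^2$ by a multiple of $L$.

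### 4.2. Experiment 2

Let $K=J\ge2$. The $i$th row of $Y-\Theta$ is $(u_{i0},u_{i0}+u_{i1},\dots,u_{i0}+u_{iK})$, with independent standard normal $u_{ik}$. Candidate $j$ is 2SLS on regressor $j$ alone.

**Proposition 12.** *There is a universal $C$ such that the following holds if $C\log J\le L\le n/2$. For every selection rule $\tilde\jmath$, even one that knows $\Omega$, there exist $\Pi$ and $\beta$ under which, with probability at least $1/5$,*

$$
\max_j\sigma_j^2\le1\qquad\text{and}\qquad d_{\tilde\jmath}\ge100\min_jd_j+0.02\sqrt{L\log J}.
$$

*The same conclusion holds for $K=1$ and the two candidates $W=P$, $\rho\in\{0,\infty\}$.*

Thus the order of the remainder in (10) cannot be improved without restricting the first stage. The second statement shows that $\sqrt L$ is unavoidable even when only a scalar penalty is tuned.

## 5. CONCLUSION

Under homoskedastic normal errors and the conditions of Remark 4, the loss of GMM-Lasso can be estimated from a single fit. For uncorrected GMM-Lasso this holds at every instrument strength. The resulting selection rule has worst-case regret of optimal order, and under 2SLS weighting the same traces describe the two sources of bias.

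The guarantees concern the projected loss, which cannot control coefficients in unidentified directions. We have not treated heteroskedasticity or weights estimated from $Y$. Theorem 8 bounds its remainder but does not provide confidence intervals.

## APPENDIX: PROOFS

Write $Y=\Theta+GO$, where $O'O=\Omega$ and $G$ is an $n\times(K+1)$ standard normal matrix. Matrices carry the trace inner product. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\mathcal O(a)$ denotes a quantity bounded by $Ca$ in absolute value.

### A.1. Probabilistic Tools

Let $\mathcal E$ be a disjoint union of finitely many Borel sets of matrices, called cells. A map $f:\mathcal E\to\mathbb R^{n\times(K+1)}$ is *piecewise smooth* if on each cell it agrees with a given $C^1$ map, defined on an open set containing that cell. Let $\nabla f$ be the derivative of that map, and put

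$$
\mathcal S(f)=\langle G,f\rangle-\operatorname{tr}\nabla f,\qquad \mathcal V(f)=\|f\|_F^2+\|\nabla f\|_F^2 .
$$

The next lemma is an exponential form of Stein's identity. It rests on the classical Gaussian change of variables (see Üstünel and Zakai, 2000), and it requires no control of $f$ outside $\mathcal E$.

**Lemma 13.** *Let $f$ be piecewise smooth and $\mathsf L$-Lipschitz on $\mathcal E$. For $x>0$ and $0<\vartheta\le1/(2\mathsf L)$,*

$$
\mathbb P\big(G\in\mathcal E,\ |\mathcal S(f)|>\vartheta\mathcal V(f)+x/\vartheta\big)\le2e^{-x}.
$$

*If $\mathcal V(f)\le v$ on $\mathcal E$, the threshold may be replaced by $2\sqrt{vx}+2\mathsf Lx$.*

*Proof.* The map $G\mapsto G-\vartheta f(G)$ is injective on $\mathcal E$. At Lebesgue density points of each cell, $\|\nabla f\|\le\mathsf L$. For complex $|z|\le1/2$, we have $\log|1-z|\ge-\operatorname{Re}z-|z|^2$. Apply this to the eigenvalues of $\vartheta\nabla f$, whose squared moduli sum to at most $\vartheta^2\|\nabla f\|_F^2$. Almost everywhere on $\mathcal E$,

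$$
\log|\det(I-\vartheta\nabla f)|\ge-\vartheta\operatorname{tr}\nabla f-\vartheta^2\|\nabla f\|_F^2 .
$$

The cells have disjoint images. Changing variables on each, with $\varphi$ the standard normal density, gives

$$
1\ge\int_{\mathcal E}|\det(I-\vartheta\nabla f)|\,\varphi(G-\vartheta f)\,dG\ge\mathbb E\big[1_{\mathcal E}\,e^{\vartheta\mathcal S(f)-\vartheta^2\mathcal V(f)}\big].
$$

Apply Markov's inequality, and repeat with $-f$. For the last claim take $\vartheta=\sqrt{x/v}\wedge(2\mathsf L)^{-1}$. □

For a positive piecewise smooth scalar $s$, the product rule gives

$$
|\mathcal S(f)-s\,\mathcal S(f/s)|\le\|f\|_F\|\nabla\log s\|_F. \tag{13}
$$

The operators $U\mapsto B_1UB_2$ and $U\mapsto B_1U'B_2$ have traces $\operatorname{tr}B_1\operatorname{tr}B_2$ and $\operatorname{tr}(B_1'B_2)$, respectively. Each has Frobenius norm $\|B_1\|_F\|B_2\|_F$.

We also use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\xi$ has independent, centered, unit-variance coordinates with bounded sub-Gaussian norms, then with probability at least $1-2e^{-x}$,

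$$
|\xi'B\xi-\operatorname{tr}B|\le C(\|B\|_F\sqrt x+\|B\|x).
$$

Let $P_S$ project on the columns of $M_S$. There are at most $(eK/m)^{2m}$ sets $S$ with $|S|\le2m$. For each, take a $1/4$-net, of size at most $9^{2m+1}$, of the unit vectors $Ow$ with $w$ supported on $\{0\}\cup S$. A union bound gives an event $\mathcal N$ of probability at least $1-e^{-q}$ on which

$$
\big|(GOw)'B(GOw)-\operatorname{tr}(B)\|Ow\|^2\big|\le C(\|B\|_F\sqrt\ell+\ell)\|Ow\|^2 \tag{14}
$$

for all $|S|\le 2m$, all $w$ supported on $\{0\}\cup S$, and $B\in\{P,\alpha Q,P_S\}$. The constant in (14) is universal.

### A.2. Proof of Lemma 2

*Part (a).* If $\delta$ is supported on $S$, then

$$
\|PX\delta\|^2\ge\tfrac12\|M\delta\|^2-2\|P_SV\delta\|^2+\|PV\delta\|^2 .
$$

By (14), $\|P_SV\delta\|^2\le C\ell\|\delta\|_v^2$. Both $\|PV\delta\|^2$ and $\alpha\|QV\delta\|^2$ equal $\{L+\mathcal O(\sqrt{L\ell})\}\|\delta\|_v^2$. Since $QX=QV$ and $\kappa\le\alpha$, the claim follows.

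*Part (b).* Use (14) with $m=K$, $J=1$, and $q=L$. With probability at least $1-e^{-L}$, we have $\|PV\delta\|\le C_2\sqrt L\|\delta\|_v$ and $\|PX\delta\|\le C_2\|\delta\|_*$ for all $\delta$, where $C_2\ge1$ is universal.

Take an $\eta$-net of the unit sphere of $\|\cdot\|_*$ with at most $(3/\eta)^K$ points, where $\eta\le1/(4C_2)$. A net point with $\sqrt L\|\delta\|_v\le1/(4C_2)$ has $\|PX\delta\|\ge1/2$. At any other net point, $PX\delta$ is spherically normal in $L$ dimensions with coordinate variance at least $1/(16C_2^2L)$. Bounding its density gives

$$
\mathbb P(\|PX\delta\|\le2C_2\eta)\le(C_3\eta)^L
$$

for a universal $C_3$, whatever its mean. Choose $\eta$ so that $(3/\eta)^{1-c_0}C_3\eta\le e^{-1}$. Outside a further event of probability $e^{-L}$, all net points have $\|PX\delta\|\ge2C_2\eta$. Hence $\|PX\delta\|\ge C_2\eta$ on the whole sphere. □

### A.3. Proof of Theorem 5

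We work on $\mathcal N$. Assumption 3 gives $\Lambda^2m\le C_0L$ and $\Lambda^2\lambda\le C_0L$, which we use repeatedly.

**Step 1: norm bounds.** Let $R=P+\alpha Q\preceq I$. For $w\in\mathbb R^{K+1}$ put $\|w\|_*^2=\|\Theta w\|^2+L\|Ow\|^2$. This agrees with the earlier norm when $w_0=0$. By (14), $\|R^{1/2}Yw\|\le C\|w\|_*$ whenever $w$ has at most $2m$ nonzero coordinates besides $w_0$.

Call a symmetric $B$ *dominated* if $-R\preceq B\preceq R$. Then $B=R^{1/2}B_1R^{1/2}$ with $\|B_1\|\le1$, and $\|B\|_F^2\le2L$. The matrices $P$, $W_0$, $W$, $\alpha Q$, and $P-\alpha Q$ are dominated.

Suppose (7) holds and $|S|\le m$. Let $A$ be the square matrix of order $K+1$ with $(X_S'WX_S)^{-1}$ in block $S$ and zeros elsewhere. Then $H=YAY'$. Define

$$
H_0=\Theta AY',\qquad F=YAO',\qquad T=OAO',\qquad t=\operatorname{tr}T .
$$

By (7), $\|Av\|_*^2\le\Lambda v'Av$ for every $v$. Taking $v=O'a$ and $v=Y'R^{1/2}a$ and applying Cauchy–Schwarz gives

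$$
\|AO'a\|_*\le\Lambda L^{-1/2}\|a\|,\qquad \|AY'R^{1/2}a\|_*\le C\Lambda\|a\|. \tag{15}
$$

Consequently,

$$
\|T\|\le\frac\Lambda L,\qquad \|R^{1/2}F\|\le\frac{C\Lambda}{\sqrt L},\qquad \|R^{1/2}HR^{1/2}\|+\|H_0R^{1/2}\|\le C\Lambda. \tag{16}
$$

These matrices have rank at most $|S|$. Hence $0\le t\le\Lambda|S|/L\le C$ and $0\le\alpha\tau\le C\Lambda m$. For dominated $B$, also $\chi(B)=\operatorname{tr}B+\mathcal O(\Lambda m)=\mathcal O(L)$.

**Step 2: a trace identity for all supports.** Fix a candidate, a set $S$ with $1\le|S|\le m$, and $B\in\{W_0,\alpha Q\}$. Consider $f=BF$ on the set where $\mathcal N$ and (7) hold. Let $G$ and $G^\circ$ be two points of this set, and put $U=G-G^\circ$. The resolvent identity gives

$$
f-f^\circ=B(I-HW)UT^\circ-BFU'WF^\circ. \tag{17}
$$

By (16), $f$ is $C\Lambda^2/L$-Lipschitz. Its derivative is (17) without the circles. Thus $\mathcal V(f)\le Cm\Lambda^2/L$, and

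$$
\operatorname{tr}\nabla f=t\chi(B)-\operatorname{tr}(F'BWF)=t\chi(B)+\mathcal O(1).
$$

Also $\langle G,f\rangle=\operatorname{tr}(BH)-\operatorname{tr}(BH_0)$. Lemma 13 with $x=\ell$ gives $|\mathcal S(f)|\le C\sqrt m$. Take a union bound over the $J$ candidates and at most $(eK/m)^m$ sets. Outside an event of probability $4e^{-q}$,

$$
\operatorname{tr}(BH)-\operatorname{tr}(BH_0)=t\chi(B)+\mathcal O(\sqrt m) \tag{18}
$$

for all of them, and therefore for the selected support. The identity is trivial for empty $S$. It is a finite-sample relative of the equation of Dozier and Silverstein (2007).

Now $QH_0=0$, $\chi(Q)=N+\kappa\tau$, and $\operatorname{tr}(W_0H)=L-\chi(P)$. The two choices of $B$ in (18) give

$$
\hat t-t=\mathcal O(\sqrt m/L),\qquad \operatorname{tr}(WH_0)=L-\chi(P+tW_0)+\mathcal O(\sqrt m). \tag{19}
$$

**Step 3: stability.** For a regular candidate, put

$$
w=(1,-\hat\beta')',\qquad r=Yw,\qquad \theta=\Theta w,\qquad \omega=Ow .
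$$

Then $\|\theta\|^2=d$, $\|\omega\|^2=\sigma^2$, $\|w\|_*^2=LD^2$, and $G\omega=r-\theta$.

Suppose the candidate is regular at two points $G,G^\circ\in\mathcal N$, and let $\Delta=w-w^\circ$. Monotonicity of the subdifferential gives $\Delta'(Y'WYw-Y^{\circ\prime}WY^\circ w^\circ)\le0$. With $U=G-G^\circ$, it follows that

$$
\begin{aligned}
\Lambda^{-1}\|\Delta\|_*^2\le\Delta'Y'WY\Delta
&\le|\Delta'(Y'WUO+O'U'WY^\circ)w^\circ|\\
&\le CL^{-1/2}\|U\|_F\|\Delta\|_*\|w^\circ\|_* .
\end{aligned}
$$

Hence

$$
\|w-w^\circ\|_*\le C\Lambda D^\circ\|G-G^\circ\|_F. \tag{20}
$$

Taking $U=0$ in this argument proves uniqueness, without using $\mathcal N$.

Partition the regular set into cells according to the sign pattern of $\hat\beta$. On a cell, $\hat\beta_S=(X_S'WX_S)^{-1}(X_S'Wy-g_S)$ with $g_S$ constant. So $w$ is piecewise smooth, and its derivative in direction $U$ is

$$
\dot w=-A(O'U'Wr+Y'WU\omega).
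$$

This map has rank at most $m$. By (15), $\|\dot w\|_*\le C\Lambda D\|U\|_F$, and so $\|\nabla\log D\|_F\le C\Lambda/\sqrt L\le C$.

For nonzero vectors in any normed space, $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. Thus (20) makes $w/D$ Lipschitz in $\|\cdot\|_*$ with constant $C\Lambda$. The same conclusions hold for a pair $(w_j,w_k)$ with $D^2=D_j^2+D_k^2$.

**Step 4: quadratic fields.** Fix a nonrandom dominated $B$ and $\iota\in\{0,1\}$. Let $Y_B=BY+\iota\Theta$, $p=Y_Bw$, and $f=p\omega'$. The derivative of $f$ is $BU\omega\omega'+Y_B\dot w\omega'+p\dot w'O'$, which equals

$$
BU\omega\omega'-(BH+\iota H_0)WU\omega\omega'-pr'WUT-Y_BAO'U'Wr\omega'-p\omega'U'WF. \tag{21}
$$

The last two terms have traces $-\omega'OAY_B'Wr$ and $-p'WF\omega$. Both are $\mathcal O(\Lambda D^2)$ by (15). Therefore

$$
\mathcal S(p\omega')=p'(r-\theta)+t\,p'Wr-\sigma^2\{\chi(B)-\iota\operatorname{tr}(WH_0)\}+\mathcal O(\Lambda D^2). \tag{22}
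$$

To bound the left side, take two candidates and use the same $B$ and $\iota$ for both. Work on the part of $\mathcal N$ where both are regular, with $D^2=D_j^2+D_k^2$ and $\Delta=w_j-w_k$. We also allow the formal choice $w_k=0$, $D_k=0$.

By Step 3, each $\omega/D$ has norm at most one and is $C\Lambda/\sqrt L$-Lipschitz. Each $p/D$ has norm at most $C\sqrt L$ and is $C\Lambda$-Lipschitz. So $\bar f=(f_j-f_k)/D^2$ is $C\Lambda$-Lipschitz. Moreover, $\|f_j-f_k\|_F\le CD\|\Delta\|_*$.

The derivative of $f_j-f_k$ has two parts. The first is $U\mapsto BU(\omega_j\omega_j'-\omega_k\omega_k')$, with Frobenius norm at most $CD\|\Delta\|_*$. The second factors through $(\dot w_j,\dot w_k)$, so it has rank at most $2m$ and norm at most $C\Lambda D^2$. It follows that

$$
\mathcal V(\bar f)\le C(\|\Delta\|_*^2/D^2+\Lambda^2m).
$$

Apply Lemma 13 with $x=2\lambda$ and $\vartheta=c\min\{\eta,\Lambda^{-1},\Lambda^{-1}\sqrt{\lambda/m}\}$. By (13), undoing the normalization costs at most $CD\|\Delta\|_*\le\eta\|\Delta\|_*^2/2+CD^2/\eta$. Outside an event of probability $2e^{-2\lambda}$,

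$$
|\mathcal S(f_j)-\mathcal S(f_k)|\le\eta\|\Delta\|_*^2+CD^2\{\lambda/\eta+\Lambda(\sqrt{m\lambda}+\lambda)\}. \tag{23}
$$

The choice $w_k=0$ and $\eta=\sqrt{\lambda/L}$ gives

$$
|\mathcal S(f_j)|\le CD_j^2\sqrt{L\lambda}. \tag{24}
$$

We use at most $CJ^2$ such bounds, so they hold together outside an event of probability $Ce^{-q}$.

**Step 5: the criterion.** Return to a single candidate, and let $B_t=P+tW_0$. Add (22) for $p=Pr+\theta$ to $t$ times (22) for $p=W_0r$. Since $p=B_tr+\theta$ lies in the range of $P$,

$$
p'(r-\theta)+t\,p'Wr=(B_tr+\theta)'(B_tr-\theta)=\|B_tr\|^2-d .
$$

Substitute the second relation in (19). By (24),

$$
|t\,\mathcal S(W_0r\omega')|\le CD^2\Lambda m\sqrt{\lambda/L}\le CD^2\Lambda\sqrt{m\lambda}.
$$

We obtain

$$
\|B_tr\|^2-\sigma^2\{2\chi(B_t)-L\}-d=\mathcal S\big((Pr+\theta)\omega'\big)+\mathcal O(D^2\Lambda\sqrt{m\lambda}). \tag{25}
$$

Next, (22) for $p=\alpha Qr$ reads

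$$
\mathcal S(\alpha Qr\omega')=\alpha\{(1-\kappa t)\|Qr\|^2-\sigma^2(N+\kappa\tau)\}+\mathcal O(\Lambda D^2).
$$

By (5), $(1-\kappa\hat t)\|Qr\|^2=\hat\sigma^2(N+\kappa\tau)$. Using (19) and $\alpha\|Qr\|^2\le CLD^2$, we get

$$
(L+\alpha\kappa\tau)(\hat\sigma^2-\sigma^2)=\mathcal S(\alpha Qr\omega')+\mathcal O\big(D^2(\Lambda+\sqrt m)\big). \tag{26}
$$

Together with (24), this proves the variance bound in (8). In particular, $\hat\sigma^2\le CD^2$.

Both $2\chi(B_t)-L$ and $L+\alpha\kappa\tau$ equal $L+\mathcal O(\Lambda m)$. So replacing $\sigma^2$ by $\hat\sigma^2$ on the left of (25) subtracts $\mathcal S(\alpha Qr\omega')$, up to the remainder in (25). Replacing $t$ by $\hat t$ then changes that side by $\mathcal O(LD^2|\hat t-t|)=\mathcal O(D^2\sqrt m)$. Hence

$$
\hat d-d=\mathcal S\big(\{(P-\alpha Q)r+\theta\}\omega'\big)+\mathcal O(D^2\Lambda\sqrt{m\lambda}).
$$

The matrix $P-\alpha Q$ is common to all candidates. Thus (24) gives (8), and (23) gives (9). □

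### A.4. Proof of Corollary 6

For small $c$, (8) gives $|\hat\sigma_j^2-\sigma_j^2|\le D_j^2/2$, and so $D_j^2\le2(\hat\sigma_j^2+d_j/L)$. Since $\hat d_{\hat\jmath}\le\hat d_{j^*}$,

$$
d_{\hat\jmath}-d_{j^*}\le C\sqrt{\lambda/L}\,(d_{\hat\jmath}+d_{j^*})+C\bar\sigma^2\sqrt{L\lambda}.
$$

Rearranging proves (10).

Let $\Gamma=\Lambda_\mu(\sqrt{m\lambda}+\lambda/\varepsilon)$. If $\Gamma\ge\sqrt{L\lambda}$, then (10) implies (11). Otherwise, use (9) with $\eta=\varepsilon/(16\Lambda_\mu)$, and note that $\|\hat\beta_{\hat\jmath}-\hat\beta_{j^*}\|_*^2\le2\Lambda_\mu(d_{\hat\jmath}+d_{j^*})$. This gives

$$
d_{\hat\jmath}-d_{j^*}\le\big(\varepsilon/8+C\sqrt{\lambda/L}\big)(d_{\hat\jmath}+d_{j^*})+C\bar\sigma^2\Gamma .
$$

Rearrange, using $(1+a)/(1-a)\le1+4a$ for $0\le a\le1/2$. □

### A.5. Proof of Theorem 8

Let $o=O(0,a')'$, so that $Go=Va$, $\|o\|=\|a\|_v$, and $o'\omega=a'\gamma(\hat\beta)$. Consider $f_1=Ma\omega'$ and $f_2=Wro'$. Their derivatives are

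$$
-Ma\,r'WUT-Ma\,\omega'U'WF\qquad\text{and}\qquad W(I-HW)U\omega o'-WFU'Wro'.
$$

By Step 3 and (16), each $f_i/D$ is $C\Lambda\|a\|_*/\sqrt L$-Lipschitz and has $\mathcal V(f_i/D)\le C\|a\|_*^2$. Lemma 13 with $x=\lambda$ and (13) give $|\mathcal S(f_i)|\le C\|a\|_*D\sqrt\lambda$ for all regular candidates, with the required probability.

In both derivatives, the term containing $U'$ has trace $\mathcal O(\|a\|_*D)$. Since $WM=M$,

$$
\begin{aligned}
\mathcal S(f_1)&=(1+t)a'M'r-a'M'\theta+\mathcal O(\|a\|_*D),\\
\mathcal S(f_2)&=a'g-a'M'r-\chi(W)a'\gamma(\hat\beta)+\mathcal O(\|a\|_*D).
\end{aligned}
$$

Add the first line to $1+t$ times the second, and use $\theta=M(\beta-\hat\beta)$. This proves (12) with $t$ in place of $\hat t$.

That version of (12) implies $|a'\{\chi(W)\gamma(\hat\beta)-g\}|\le C\|a\|_*D\sqrt L$. By (19), we may therefore replace $t$ by $\hat t$. Finally, $\operatorname{tr}(HW)=\hat s$ and $W^2=W+\kappa(1+\kappa)Q$ give the formula for $\chi(W)$. □

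### A.6. Proof of Theorem 10

For a unit vector $o$, Gaussian concentration shows that $\Xi o$ has independent, uniformly sub-Gaussian coordinates. They are centered with unit variance. Hence (14) and Lemma 2(a) hold with $\Xi$ in place of $G$, as do all deterministic calculations in A.3. Now write $\mathcal S(f)=\langle\Xi,f\rangle-\operatorname{tr}\nabla f$, with derivatives taken in $\Xi$. We must bound this quantity for the fields $BF$ and $p\omega'$.

The equation $x\psi(x)-\psi'(x)=\phi_{ik}(x)$ has a solution $\psi_{ik}$ with $\|\psi_{ik}\|_\infty\vee\|\psi_{ik}'\|_\infty\le2C_\phi$ (Chen et al., 2011, Lemma 2.4). The variables

$$
\upsilon_{ik}=\psi_{ik}(G_{ik})\phi_{ik}'(G_{ik})-1
$$

are independent and bounded. Integration by parts shows that they are centered.

Define $\tilde f_{ik}(G)=\psi_{ik}(G_{ik})f_{ik}(\Xi)$. Then

$$
\langle G,\tilde f\rangle-\operatorname{tr}\nabla_G\tilde f=\mathcal S(f)-\sum_{i,k}\upsilon_{ik}\,\partial_{ik}f_{ik}. \tag{27}
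$$

We have $\mathcal V(\tilde f)\le C\mathcal V(f)$. If $f$ is $\mathsf L$-Lipschitz, then $\tilde f$ is Lipschitz with constant $C(\mathsf L+\sup\max_{i,k}|f_{ik}|)$.

Since $h\ge L/n$, we have $R_{ii}\le3h$. So the entries of $p\omega'/D^2$ are at most $C\sqrt{hL}$ in absolute value. Those of $BF$ are at most $C\Lambda/\sqrt L$. Use Lemma 13, (13), the inequality $h\lambda\le1$, and the earlier union bounds. The left side of (27) is then $\mathcal O(D^2\sqrt{L\lambda})$ for $f=p\omega'$, and $\mathcal O(\sqrt L)$ for $f=BF$.

It remains to bound the sum in (27). We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For independent centered symmetric $n\times n$ matrices with $E_i^2\preceq A_i^2$, where the $A_i$ are nonrandom, it gives

$$
\mathbb P\Big(\Big\|\sum_iE_i\Big\|\ge x\Big)\le2n\exp\Big(-x^2\Big/\Big(8\Big\|\sum_iA_i^2\Big\|\Big)\Big).
$$

Apply it to $E_i=\upsilon_{ik}R^{1/2}e_ie_i'R^{1/2}$, for which $\|\sum_iA_i^2\|\le Ch$. Also apply the scalar Hoeffding inequality, using $\sum_iB_{ii}^2\le6hL$. Write $\Upsilon_k=\operatorname{diag}(\upsilon_{1k},\dots,\upsilon_{nk})$. With probability at least $1-Ce^{-q}$,

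$$
\|R^{1/2}\Upsilon_kR^{1/2}\|\le C\zeta,\qquad |\operatorname{tr}(\Upsilon_kB)|\le C\zeta\sqrt L
$$

for all $k$ and all of the at most $CJ$ matrices $B$ in use.

A derivative term $B_1UB_2$ contributes $\sum_k(B_2)_{kk}\operatorname{tr}(\Upsilon_kB_1)$ to the sum in (27). A term $B_1U'B_2$ contributes at most $C\|B_1\|_F\|B_2\|_F$. Consider the five terms of (21).

- The first contributes $\mathcal O(D^2\zeta\sqrt L)$.
- In the second and third, $B_2\succeq0$ and $B_1=R^{1/2}\tilde B_1R^{1/2}$. By (16), $\operatorname{tr}B_2$ times the nuclear norm of $\tilde B_1$ is at most $C\Lambda\hat sD^2$. They contribute $\mathcal O(D^2\zeta\Lambda\hat s)$.
- The last two contribute $\mathcal O(D^2\Lambda\sqrt m)$.

The same calculation for (17) gives $\mathcal O(\sqrt L+\zeta\Lambda|S|)$.

Put $\Gamma=\sqrt{L\lambda}+\zeta\Lambda\hat s\le CL$. We have shown that (18) holds at the selected support with remainder $\mathcal O(\Gamma)$, and that (24) holds with right side $CD^2\Gamma$. The algebra leading to (19), (26), and (25) now gives, in turn,

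$$
|\hat t-t|\le C\Gamma/L,\qquad |\hat\sigma^2-\sigma^2|\le CD^2\Gamma/L,\qquad |\hat d-d|\le CD^2\Gamma .\qquad\square
$$

### A.7. Proof of Proposition 11

All statements hold with probability tending to one. Since $K=o(n)$, uniformly in $\delta$,

$$
\|M\delta\|^2=(1+o(1))\Big(\frac n2\delta_1^2+L\sum_{k\ge2}\delta_k^2\Big).
$$

Take $m=K$ and $q=\sqrt L$, so that $\ell=o(L)$. By (14), $\|PYw\|^2=(1+o(1))\|w\|_*^2$ uniformly in $w$. In particular,

$$
\|P(y-Xb)\|^2=(1+o(1))\{d(b)+L\sigma^2(b)\}\quad\text{uniformly in }b.
$$

At $b=\beta+e_2/\sqrt8$, the right side is $(3/4+o(1))L$. Since $a_nK=o(L)$, AIC and BIC are both at most $(3/4+o(1))L$ at $\rho=0$. Their minimizers therefore have $\sigma^2(\hat\beta)\le3/4+o(1)$. But $\sigma(\beta)=1$ and $|\sigma(b)-\sigma(\beta)|\le\|b-\beta\|$. As $1-\sqrt3/2>1/8$, the first claim follows.

For the second claim, take a grid value $\rho$ within a factor two of $L(n/L)^{1/4}$. Let $b=(1+\delta_1)e_1$, where

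$$
\delta_1=(X_1'P\epsilon-\rho)/\|PX_1\|^2 .
$$

Since $X_1'P\epsilon=O_p(\sqrt n+L)$, we have $d(b)=O_p(1+\rho^2/n)=o_p(L)$ and $b_1>0$. By construction $X_1'P(y-Xb)=\rho$. Cauchy–Schwarz gives $\max_{k\ge2}|X_k'P(y-Xb)|=O_p(L)=o_p(\rho)$. So $b$ is the GMM-Lasso at this penalty.

All candidates are regular by Lemma 2(b). Also $\sigma_j^2\le2+3d_j/L$. Thus (8) gives $|\hat d_j-d_j|\le o(1)(L+d_j)$ uniformly in $j$. Hence $d_{\hat\jmath}=o_p(L)$, and $\|\hat\beta_{\hat\jmath}-\beta\|^2\le2d_{\hat\jmath}/L\to_p0$. □

### A.8. Proof of Proposition 12

We randomize the first stage, a device familiar from many-instrument lower bounds (Mikusheva and Sun, 2022). In model $k$, let $\Theta=\pi a_k'$, where $\pi$ is in the range of $Z$ and $a_k=\mathbf 1+e_k\in\mathbb R^{K+1}$. Then $\beta=e_k/2$ and $a_k'\Omega^{-1}a_k=2$. Draw $k$ uniformly, and draw $\pi\sim N(0,s^2P)$ with $s^4=\log J/(16L)$.

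Use an orthonormal basis adapted to $P$. Given $k$, the first $L$ rows of $Y$ are i.i.d. $N(0,\Omega+s^2a_ka_k')$, and the others are $N(0,\Omega)$. The Kullback–Leibler divergence from the law with $\Theta=0$ is

$$
\tfrac L2\{2s^2-\log(1+2s^2)\}\le Ls^4=\tfrac1{16}\log J .
$$

Let $\bar p=\mathbb P(\tilde\jmath=k)$, and let $\operatorname{kl}$ denote the Bernoulli divergence. Data processing gives $\operatorname{kl}(\bar p,1/J)\le\frac1{16}\log J$. Direct calculation gives $\operatorname{kl}(3/4,1/J)\ge\frac18\log J$ for all $J\ge2$. Hence $\bar p\le3/4$.

Each candidate is a sample regression slope in the first $L$ rows, and its population value is within $s^2/4$ of $1/2$. For large $C$, Bernstein's inequality and a union bound show that, with probability at least $0.95$, all $J$ slopes lie in $[0.49,0.51]$ and

$$
\|\pi\|^2\ge Ls^2/2=\tfrac18\sqrt{L\log J}.
$$

On this event $\max_j\sigma_j^2\le1$, $d_k\le0.0004\|\pi\|^2$, and $d_j\ge0.24\|\pi\|^2$ for $j\ne k$. The asserted event therefore has probability at least $1/4-0.05=1/5$ under the mixture. It has at least this probability for some fixed $(k,\pi)$.

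For $K=1$, use $a=(1,2)'$ and $a=(0,1)'$, which give $\beta=1/2$ and $\beta=0$. In both cases $a'\Omega^{-1}a\le2$. The better candidate is $\rho=0$ in the first case and $\rho=\infty$ in the second, and all the preceding bounds apply with $J=2$. □
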